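\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[title]{appendix}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}ar}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\score}{\operatorname{sc}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{Optimal Sequential Design for Calibrated Computer Models: A Minimax Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Predictions of a physical process often combine $n$ noisy field observations with $s$ runs of an expensive and imperfect computer model that must be calibrated. The runs are increasingly chosen sequentially, but it has not been known how much accuracy this can gain. In this work, we determine the minimax prediction rate over all sequential designs and all predictors. For an $\alpha$-smooth model with $p$ inputs and $q$ calibration parameters, and space-filling field data, the search for the calibration parameter contributes an error of order $(ns\log n)^{-\alpha/(2\alpha+p+q)}$. The two sample sizes therefore multiply, whereas the corresponding error for runs chosen in one batch is $s^{-\alpha/(p+q)}$. Our upper and lower bounds agree up to constants whenever $s$ is a power of $n$, and two batches already give the optimal exponent. We also solve the joint design problem for physical and computer experiments up to logarithms. If a vanishing fraction of the field observations is spent on replicates, the number of runs needed for an accuracy $\eps$ is of order $\eps^{-p/\alpha}+\eps^{-q/\alpha}$, while one batch requires the product of these two terms.
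\end{abstract}

\section{Introduction}\label{sec:intro}

Computer models allow scientists to predict physical quantities more accurately than their measurements alone would permit. Such a model usually depends on unknown parameters, differs systematically from reality, and can be run only a limited number of times. The framework of \citet{KoH} accounts for all three features. Anyone who uses it has to decide how many runs to make and where to make them.

In this paper, we determine the best prediction accuracy that any such decision can deliver. Our starting point is the work of \citet{Kejzlar}. They treat $n$ field observations and $s$ model runs as a single dataset, regard the calibration parameter only as a means of prediction, and prove that an empirical Bayes posterior for the physical process is consistent. Their runs come from a space-filling design, and they leave optimal rates as an open problem. Convergence rates for cheap computer models were obtained by \citet{TuoWu} and \citet{TWW}. \citet{ST} and \citet{Teck} bound the error caused by a Gaussian process (GP) emulator built on a prescribed design. There is also a substantial methodological literature on better designs. For example, \citet{Ranjan} study follow-up runs, and \citet{Leatherman} plan the physical and computer experiments together. \citet{Damblin}, \citet{Koermer}, \citet{SPW}, \citet{Surer}, and \citet{Oliveira} select the runs sequentially, and recently \citet{ZhuHainy} select the physical experiments sequentially. These papers report clear numerical gains.

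Several basic questions have nevertheless remained open. First, it is not known whether sequential design improves the rate of convergence. There is reason for doubt, because over H\"older balls it improves neither the rate of emulation \citep{Novak} nor the rate of regression \citep{CWN}. Second, we know of no lower bound against which a sequential criterion for calibration could be judged. Third, it is not known how the field design affects the number of runs that are needed. The specific contributions of this work are as follows:
\begin{itemize}
\item[a)] We find the minimax rate over all sequential designs of the runs when the field inputs are space-filling (Theorem \ref{thm:seq}). The rate contains a new term that depends on the data only through $ns\log n$. The logarithm is not an artifact of the proof. It is gained by running the model where the smoothed field residuals are unusually large.
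\item[b)] We show that two batches of runs attain the optimal exponent, while one batch can be worse by a power of $n$, even if it is chosen after the field data are seen (Theorem \ref{thm:batch}). This limitation holds for every predictor, so no choice of kernel, prior, or hyperparameter estimator removes it.
\item[c)] We find, up to logarithms, the minimax rate when the field inputs can be chosen as well (Theorem \ref{thm:joint}). It is attained by a field design that is drawn in advance and is replicated at several levels. Space-filling field designs can be worse by a further power of $n$.
\end{itemize}

Some of our tools come from other areas. Searching for a vector with a large inner product by sampling its coordinates is a known bandit technique \citep{Liu}, and elimination with geometrically growing samples goes back to \citet{Feige} and \citet{EMM}. The observation that the extreme coordinates of a Gaussian vector are the most informative about a correlation is used by \citet{Hadar} and \citet{Pham}. We also use the barycentric spanners of \citet{AK} and a randomized halving argument \citep{Littlestone,Bshouty}. A different trade-off involving a product of sample sizes appears in likelihood-free testing \citep{GP}, where the simulator returns independent random draws.

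\subsection{Outline of this paper}
Section \ref{sec:model} states the model and defines the minimax risks. Section \ref{sec:method} describes a sequential design and its predictor. In Section \ref{sec:theory}, we present the rates and the lemmas behind them. Section \ref{sec:example} works through an example and its implications for design. All proofs are in the appendices.

\section{Statistical model for sequential inference with computer models}\label{sec:model}

Let $\Omega=[0,1]^p$ be the input space and $\Theta=[0,1]^q$ the space of calibration parameters. The field observations of the physical process $\zeta$ are
\begin{equation}\label{eq:model}
y_i=\zeta(t_i)+\sigma\xi_i,\quad i=1,\dots,n,\qquad \zeta(t)=f(t,\theta_0)+\delta(t),
\end{equation}
where $\sigma>0$ and the $\xi_i$ are independent standard normal variables. The computer model $f$, the parameter $\theta_0\in\Theta$, and the discrepancy $\delta$ are all unknown. A \emph{run} at $(t,\theta)$ returns $f(t,\theta)$ exactly. Our aim is to predict $\zeta$, and we do not assume that $\theta_0$ is identifiable.

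Write $C^\alpha(L)$ for the functions whose partial derivatives up to order $\lceil\alpha\rceil-1$ are bounded by $L$, with those of the highest order H\"older continuous with exponent $\alpha-\lceil\alpha\rceil+1$ and constant $L$. We consider the following conditions.
\begin{itemize}
\item[(A1)] $f(\cdot,\theta)\in C^\alpha(L)$ for every $\theta$ and $f(t,\cdot)\in C^\gamma(L)$ for every $t$, where $\alpha\ge p/2$ and $\gamma>0$.
\item[(A2)] $\delta\in C^\beta(Ln^{-\tau})$, where $\beta>0$ and $0\le\tau<1/2$.
\item[(AD)] Every axis-parallel cube $Q\subset\Omega$ of volume $|Q|\ge\Lambda n^{-1}\log n$ contains between $n|Q|/\Lambda$ and $\Lambda n|Q|$ of the inputs $t_i$.
\end{itemize}
Condition (AD) says that the field design is space-filling. For a suitable $\Lambda$, it holds for regular grids and, with probability tending to one, for independent uniform inputs.

A \emph{procedure} makes at most $n$ field observations and at most $s$ runs, and then returns a predictor $\hat\zeta$. It may be randomized, and it may use the constants $(\alpha,\beta,\gamma,\tau,L,\sigma,\Lambda)$. Its risk is the supremum of $(\E\|\hat\zeta-\zeta\|^2)^{1/2}$ over all $(f,\theta_0,\delta)$ satisfying (A1) and (A2), where $\|\cdot\|$ is the norm of $L^2(\Omega)$. We study the infimum of the risk over three classes of procedures.
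\begin{itemize}
\item $R_{\rm joint}(n,s)$: field observations and runs are made in any order, and each input may depend on everything seen before.
\item $R_{\rm seq}(n,s)$: the field inputs are given and satisfy (AD). Each run may depend on the field data and on the earlier runs.
\item $R_{\rm one}(n,s)$: as for $R_{\rm joint}$, except that the inputs of all the runs are chosen before any model output is seen.
\end{itemize}
The last class contains the empirical Bayes and fully Bayesian predictors built on a Latin hypercube of runs.

The rates are expressed through
\begin{equation}\label{eq:rates}
a=\frac p\alpha,\qquad b=\frac q\gamma,\qquad d=\frac p\beta,\qquad r_n=n^{-\frac1{2+a}},\qquad \rho_n=n^{-\frac{1+\tau d}{2+d}}.
\end{equation}
Here $r_n$ is the rate for learning $f(\cdot,\theta_0)$ from field data alone \citep{Stone}, and $\rho_n$ is the rate for learning $\delta$. They solve
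\begin{equation}\label{eq:balance}
(nr_n^2)^{-1/a}=r_n,\qquad n^{-\tau}(n\rho_n^2)^{-1/d}=\rho_n .
\end{equation}
The interesting case is $\rho_n<r_n$, in which the discrepancy is smooth enough or small enough to be easier to learn than the model.

Throughout, $C$ and $c$ denote positive constants that depend only on $p$, $q$, and the constants listed above. They may change from line to line. All statements hold for every $s\ge1$ and every $n$ larger than such a constant. We write $[x]_B$ for $x$ truncated to $[-B,B]$.

\section{Prediction and selection of model runs}\label{sec:method}

Fix a target accuracy $\eps$ with $\rho_n\le\eps\le r_n$, and put $D=\eps^{-a}$ and $K=\eps^{-b}$. Since $a\le2$,
\begin{equation}\label{eq:order}
n\rho_n^2\le n\eps^2\le D\le\rho_n^{-2}.
\end{equation}

The following picture motivates the construction. At accuracy $\eps$, the computer model is a table with $D$ rows and $K$ columns, and we need one unknown column. The field data show each entry of that column with a squared signal-to-noise ratio $n\eps^2/D\le1$. This is too little to estimate the entries. It is enough, however, to recognize the column after about $D/(n\eps^2)$ of its entries have been computed. Screening all the columns then costs $KD/(n\eps^2)$ runs, and equating this with $s$ gives $\eps=(ns)^{-1/(2+a+b)}$. To make this rigorous and sharp, we must remove the discrepancy without estimating it for every column, handle a continuous parameter, and pick the most informative rows.

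\subsection{Emulator and probes}\label{sec:probes}

Let $\cP$ be the polynomials of degree at most $\lceil\max(\alpha,\beta,\gamma)\rceil$ in each variable. For $x\ge1$, let $\cQ(x)$ be the partition of $\Omega$ into $\lceil x^{1/p}\rceil^p$ congruent cubes. Let $S_xy$ be the least squares fit to the field data by a separate member of $\cP$ on each cube of $\cQ(x)$.

\paragraph{Emulator} Partition $\Omega$ by $\cQ(D)$, and partition $\Theta$ into $\lceil K^{1/q}\rceil^q$ congruent cubes. Let $\hat f$ be the piecewise tensor-product Lagrange interpolant of $f$ of the above degree, with equally spaced nodes in each cube. On the $k$th cube of $\Theta$, with nodes $\theta_{k1},\dots,\theta_{kJ}$,
\begin{equation}\label{eq:emul}
\hat f(t,\theta)=\sum_{j=1}^J\lambda_{kj}(\theta)\hat f(t,\theta_{kj}),\qquad\sum_{j=1}^J\lambda_{kj}(\theta)=1,
\end{equation}
where $J$ is a constant. We never build the whole emulator, which would take about $DK$ runs. One value of $\hat f$ costs at most $C$ runs. A function $\hat f(\cdot,\theta)$ costs at most $CD$ runs, and a function $\hat f(t,\cdot)$ costs at most $CK$ runs. We also fix a grid $\Theta_n\subset\Theta$ of mesh at most $n^{-1/\min(\gamma,1)}$ with at most $Cn^{q'}$ points, where $q'=q/\min(\gamma,1)$.

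\paragraph{Probes} Let $P$ be the orthogonal projection of $L^2(\Omega)$ onto the functions that belong to $\cP$ on each cube of $\cQ(n\eps^2)$. Let $h$ be the dimension of $\cP$ in $p$ variables. A \emph{probe} is a tuple $\omega=(x_0,\dots,x_h)$ of points in one cube $Q\in\cQ(n\eps^2)$. Let $\mu$ be the law under which $Q$ is uniform and the points are independent and uniform in $Q$. Rescale a fixed orthonormal basis of $\cP$ on the unit cube to obtain a basis $\phi_1,\dots,\phi_h$ that is orthonormal for the uniform distribution on $Q$. Define
\begin{equation}\label{eq:T}
Tg(\omega)=\frac{\det\big[\phi_1(x_i),\dots,\phi_h(x_i),g(x_i)\big]_{i=0}^h}{\sqrt{(h+1)!}}=\sum_{i=0}^hc_i(\omega)g(x_i),\qquad |c_i(\omega)|\le C .
\end{equation}
Thus $T$ uses a bounded number of function values and annihilates local polynomials. Lemma \ref{lem:approx} shows that its adjoint satisfies $T^*T=I-P$. Norms and inner products of functions of $\omega$ are those of $L^2(\mu)$.

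\subsection{Tilted residuals}\label{sec:tilt}

In the rest of this section, we assume (AD) and
\begin{equation}\label{eq:range}
\rho_n\le\eps\le r_n(\log n)^{-6/a}.
\end{equation}
Draw independent standard normal vectors $w^{(1)},w^{(2)},w^{(3)}$ in $\mathbb R^n$, with average $\bar w$, and set $y^{(j)}=y+\sqrt3\sigma(w^{(j)}-\bar w)$. These three vectors are uncorrelated and jointly normal. They are therefore independent samples from \eqref{eq:model} with noise variance $3\sigma^2$. The first one gives the pilot estimate and the target
\[
\tilde\zeta=S_{nr_n^2}\,y^{(1)},\qquad u=T(\zeta-\tilde\zeta).
\]

For a constant $A\ge1$ fixed in Appendix \ref{app:tilt}, put
\[
B^2=\frac{AD}{n\log n},\qquad m=\Big\lceil\frac{B^2}{\eps^2}\Big\rceil,\qquad M=\Big\lceil\frac4a\Big\rceil+1 .
\]
Define $\kappa_0,\dots,\kappa_M$ by $\sum_l\kappa_lx^l=\sum_{i=1}^M(-1)^{i+1}(x-1)^i/i$, the Taylor polynomial of $\log x$ at $1$. For $j=2$ or $j=3$, let $Y=S_Dy^{(j)}-\tilde\zeta$, and let $v(t)$ be the known variance of $S_Dy^{(j)}(t)$. The \emph{tilted residual} is
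\begin{equation}\label{eq:Z}
Z(t)=B\sum_{l=0}^M\kappa_l\exp\Big(\frac{lY(t)}B-\frac{l^2v(t)}{2B^2}\Big),\qquad W=TZ .
\end{equation}
The process $Z$ has almost the same mean as $Y$. Its mean absolute value is at most $CB$, which is smaller than the noise level $\sqrt{D/n}$ of $Y$ by a factor of order $\sqrt{\log n}$. The cost of importance sampling depends on the mean absolute value, and this is the source of the logarithm in our rate.

Let $\bar W=\int|W|\,d\mu$ and $d\nu=|W|\,d\mu/\bar W$, with $\nu=\mu$ if $\bar W=0$. For independent $\omega\sim\mu$ and $\omega'\sim\nu$, the \emph{score} of a function $g$ is
\begin{equation}\label{eq:score}
\score(g)=g(\omega)^2-2\bar W\sgn(W(\omega'))\,g(\omega').
\end{equation}
Given $W$, it is an unbiased estimate of $\|g\|^2-2\ip Wg$. Drawing the probes requires no runs.

\subsection{Search over the calibration parameter}\label{sec:search}

\paragraph{Local fits} We first reduce the $k$th cube of $\Theta$ to a single candidate $g_k$ for $u$. Let $X(\omega)\in\mathbb R^J$ have the coordinates $T(\hat f(\cdot,\theta_{kj})-\tilde\zeta)(\omega)$. Draw $m$ probes from $\mu$. Among their vectors $X$, choose a basis of their span whose parallelepiped has the largest volume. Let $\mathcal S$ be the set of all $\omega$ for which $X(\omega)$ is a combination of this basis with coefficients in $[-1,1]$. Let $\psi(\omega)$ be the vector of these coefficients on $\mathcal S$, and zero elsewhere. Now draw new probes $\omega_i\sim\mu$ and $\omega_i'\sim\nu$ for $i\le m$, put $\iota=(\log n)^2/m$, and set
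\begin{equation}\label{eq:fit}
\hat\Gamma=\frac1m\sum_{i=1}^m\psi(\omega_i)\psi(\omega_i)^T+\iota I,\qquad
\hat c=\hat\Gamma^{-1}\frac{\bar W}m\sum_{i=1}^m\sgn(W(\omega_i'))\psi(\omega_i'),\qquad g_k=[\hat c^T\psi]_B .
\end{equation}
If the basis is empty, then $g_k=0$. The fit costs at most $Cm$ runs, and each later value of $g_k$ costs at most $C$ runs.

\paragraph{Prediction} Once a candidate $\hat g$ has been selected, we predict with
\begin{equation}\label{eq:pred}
\hat\zeta=\big[\tilde\zeta+P(S_Dy^{(2)}-\tilde\zeta)+T^*\hat g\big]_{2L}.
\end{equation}
The field data supply the coarse component, which absorbs the discrepancy, and the computer model supplies the fine component. Algorithm \ref{alg:main} summarizes the procedure.

\begin{algorithm}[h]
\DontPrintSemicolon
\caption{Sequential design and prediction at accuracy $\eps$\label{alg:main}}
\KwIn{Field data $y$, access to runs of $f$, and $\eps$ satisfying \eqref{eq:range}.}
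Compute the pilot $\tilde\zeta$ from $y^{(1)}$\;
For each cube $k$ of $\Theta$, compute the local fit $g_k$ with $W$ built from $y^{(2)}$\;
Duplicate candidates until their number is the next power of two, and play a knockout tournament with $W$ built from $y^{(3)}$. A match in round $r$ is won by the lower average score over $\lceil(3/2)^rm\rceil$ new pairs $(\omega,\omega')$, shared by the two candidates\;
For the winning cube $k$, compute the $J$ functions $\hat f(\cdot,\theta_{kj})$. These determine $\hat g=g_k$ everywhere. Return \eqref{eq:pred}\;
\end{algorithm}

\paragraph{Two-batch version} There is a simpler variant with a plug-in calibration parameter. Draw $m\lceil\log n\rceil$ pairs $(\omega,\omega')$, with $W$ built from $y^{(3)}$. In the first batch, compute $\hat f(x,\cdot)$ at every point $x$ of these probes. Let $\hat\theta$ minimize over $\Theta_n$ the average score of
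\[
g_\theta=\big[T(\hat f(\cdot,\theta)-\tilde\zeta)\big]_B .
\]
In the second batch, compute $\hat f(\cdot,\hat\theta)$. Return \eqref{eq:pred} with $\hat g=g_{\hat\theta}$.

\section{Theoretical analysis and minimax rates}\label{sec:theory}

\subsection{Space-filling field designs}

Our main result is stated in terms of
\begin{equation}\label{eq:e}
e_{n,s}=s^{-1/\max(a,b)}+(ns\log n)^{-1/(2+a+b)} .
\end{equation}

\begin{theorem}\label{thm:seq}
For every field design satisfying (AD),
\[
c\,\big(\rho_n+\min\{r_n,e_{n,s}\}\big)\le R_{\rm seq}(n,s)\le C(\rho_n+r_n).
\]
If $e_{n,s}\le r_n(\log n)^{-7/a}$, then also
\[
R_{\rm seq}(n,s)\le C(\rho_n+e_{n,s}).
\]
\end{theorem}

The upper bounds are proved in Appendix \ref{app:upper} and the lower bound in Appendix \ref{app:lower}. They agree up to constants, except possibly when $e_{n,s}$ lies between $r_n(\log n)^{-7/a}$ and $r_n$. There they agree up to a power of $\log n$. The exception does not affect polynomial budgets.

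\begin{corollary}\label{cor:poly}
Let $s\asymp n^\kappa$ for a fixed $\kappa>0$. Then, with constants that may also depend on this sequence,
\[
R_{\rm seq}(n,s)\asymp\rho_n+\min\Big\{r_n,\;s^{-1/\max(a,b)}+(ns\log n)^{-1/(2+a+b)}\Big\}.
\]
If $\rho_n<r_n$, then $R_{\rm seq}(n,s)=o(r_n)$ exactly when $\kappa>\max(a,b)/(2+a)$.
\end{corollary}

Indeed, if $\kappa\le\max(a,b)/(2+a)$, the first term of \eqref{eq:e} is at least a multiple of $r_n$. Otherwise both terms are smaller than $r_n$ by a power of $n$.

The next theorem shows how much of the gain comes from the first round of feedback.

\begin{theorem}\label{thm:batch}
\begin{itemize}
\item[(i)] $R_{\rm one}(n,s)\ge c\,\big(\rho_n+\min\{r_n,s^{-1/(a+b)}\}\big)$.
\item[(ii)] Let $e'_{n,s}=s^{-1/\max(a,b)}+(ns)^{-1/(2+a+b)}$. If (AD) holds and $e'_{n,s}\le r_n(\log n)^{-7/a}$, then a procedure with at most two batches of runs has risk at most $C(\rho_n+e'_{n,s})$.
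\end{itemize}
\end{theorem}

Part (i) is the usual emulation error and serves as a benchmark. It is sharp for polynomial budgets, because all the runs of Algorithm \ref{alg:main} lie on a fixed grid with at most $CDK$ nodes. With one batch, the computer model cannot improve the rate $r_n$ until $\kappa>(a+b)/(2+a)$. A second batch replaces the sum $a+b$ in this threshold by $\max(a,b)$.

\begin{remark}
When $\alpha=\gamma$, the models used in our lower bounds belong to an isotropic $C^\alpha$ ball on $[0,1]^{p+q}$. All the rates therefore hold for that class too. This is the case quoted in the abstract.
\end{remark}

\subsubsection{Ingredients of the upper bounds}

We use four lemmas, proved in Appendices \ref{app:approx}--\ref{app:fit}. The first collects the approximation properties of the objects in Section \ref{sec:probes}. It applies to $y$ and to each $y^{(j)}$.

\begin{lemma}\label{lem:approx}
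Assume (A1), (A2), and (AD). Wherever $\eps$ or $D$ appears, assume $\rho_n\le\eps\le r_n$.
\begin{itemize}
\item[(i)] For $x\in\{nr_n^2,n\rho_n^2,D\}$ and every $t$, the bias of $S_xy(t)$ is at most $C(x^{-1/a}+n^{-\tau}x^{-1/d})$ and its variance is at most $Cx/n$. With probability at least $1-n^{-2}$, $\|S_xy-\E S_xy\|_\infty\le C\sqrt{x\log n/n}$.
\item[(ii)] The bias of $S_Dy(t)$ is at most $C\eps$, and $\E\|P(S_Dy-\zeta)\|^2\le C\eps^2$.
\item[(iii)] $T^*T=I-P$.
\item[(iv)] $\|T(\hat f(\cdot,\theta)-\zeta)\|_\infty\le C\eps$ for $\theta=\theta_0$ and for the point $\theta=\theta^*$ of $\Theta_n$ nearest to $\theta_0$.
\end{itemize}
\end{lemma}

Now assume \eqref{eq:range}. By Lemma \ref{lem:approx}(i) and \eqref{eq:balance}, the event
\[
E_0=\big\{\|\tilde\zeta-\zeta\|_\infty\le Cr_n\sqrt{\log n}\big\}
\]
has probability at least $1-n^{-2}$. \emph{Lemmas \ref{lem:tilt}--\ref{lem:fit} are conditional on a value of $y^{(1)}$ in $E_0$.}

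\begin{lemma}\label{lem:tilt}
Let $g$ and $G\ge0$ be fixed functions in $L^2(\mu)$. Then
\[
\E\ip{W-u}g^2\le C\eps^2\|g\|^2,\qquad \E\ip{|W|}G\le CB\int G\,d\mu .
\]
Moreover, each of the inequalities
\[
|\ip{W-u}g|\le C\eps\|g\|,\qquad\ip{|W|}G\le CB\int G\,d\mu+C\eps\|G\|
\]
holds with probability at least $1-n^{-2q'-2}$.
\end{lemma}

The next lemma says that the scores rank candidates by their error, and that two good candidates can be compared with little variance.

\begin{lemma}\label{lem:score}
Let $\cG$ be a fixed set of at most $Cn^{q'}$ functions bounded by $B$. With probability at least $1-Cn^{-2}$ over $W$, there is a function $\cL$ on $\cG$ with
\begin{equation}\label{eq:L}
\tfrac12\|g-u\|^2+\eps^2\le\cL(g)\le C\big(\|g-u\|^2+\eps^2\big)
\end{equation}
and the following property. Given $W$, for all $g,g'\in\cG$, the variable $\score(g)-\score(g')$ has mean $\cL(g)-\cL(g')$, variance at most $CB^2(\cL(g)+\cL(g'))$, and absolute value at most $CB^2$.
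\end{lemma}

Finally, one of the local fits is accurate. No lower bound on the sensitivity of $f$ to $\theta$ is needed.

\begin{lemma}\label{lem:fit}
If the $k$th cube of $\Theta$ contains $\theta_0$, then $\E\|g_k-u\|^2\le C\eps^2$.
\end{lemma}

\subsection{Joint design of physical and computer experiments}

A space-filling field design spreads its information evenly, so a single run says little about whether a parameter value is right. Replication concentrates the information at a few sites. The next theorem shows that this removes the product term from the rate.

\begin{theorem}\label{thm:joint}
We have
\[
c\Big(\rho_n+\min\big\{r_n,\,s^{-1/\max(a,b)}\big\}\Big)\le R_{\rm joint}(n,s)\le C\Big(\rho_n+\min\big\{r_n,\,(s/\log^2n)^{-1/\max(a,b)}\big\}\Big).
\]
The upper bound is attained with a field design that is drawn before any data are seen. It consists of a regular grid and $o(n)$ further observations, replicated at random sites.
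\end{theorem}

The design and the proof of the upper bound are in Appendix \ref{app:joint}, and the lower bound is in Appendix \ref{app:lower}. In particular, choosing the field inputs sequentially gains at most a logarithmic factor over this design.

\section{Example and implications for design}\label{sec:example}

Suppose that $\rho_n<r_n$ and that the desired accuracy $\eps$ is a power of $n$ strictly between them. The theorems give the following orders for the number of runs:
\begin{align*}
\text{one batch, any field design:}&\qquad \eps^{-a}\cdot\eps^{-b},\\
\text{sequential runs, space-filling field design:}&\qquad \eps^{-a}+\frac{\eps^{-a}\cdot\eps^{-b}}{n\eps^2\log n},\\
\text{sequential runs, replicated field design:}&\qquad \eps^{-a}+\eps^{-b}\quad\text{(up to a factor $\log^2n$)}.
\end{align*}
The second line gives an exchange rate between the two kinds of experiment. While its second term dominates, doubling the field sample is worth as much as doubling the computing budget.

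For a concrete case, take $p=2$ and $q=4$, the dimensions of the nuclear mass example in \citet{Kejzlar}. Consider a black-box model with $\alpha=\gamma=2$, so that $a=1$, $b=2$, and $r_n=n^{-1/3}$. Let $\rho_n=n^{-9/20}$. This arises from a smooth discrepancy ($\beta=9$, $\tau=0$) or from a small one ($\beta=2$, $\tau=7/20$). Table \ref{tab:rates} lists the resulting exponents. When $s$ is proportional to $n$, one batch of runs does not improve on the rate from field data alone. Sequential runs give $n^{-2/5}(\log n)^{-1/5}$. Adding field replicates gives $n^{-9/20}$, the rate that an unlimited number of runs would give.

\begin{table}[h]
\centering
\begin{tabular}{l|cccc}
\hline\hline
 & $s=n^{1/2}$ & $s=n^{3/4}$ & $s=n$ & $s=n^{5/4}$\\ \hline
$R_{\rm one}$ & $1/3$ & $1/3$ & $1/3$ & $5/12$\\
$R_{\rm seq}$ & $1/3$ & $7/20$ & $2/5$ & $9/20$\\
$R_{\rm joint}$ & $1/3$ & $3/8$ & $9/20$ & $9/20$\\ \hline\hline
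\end{tabular}
\caption{The exponent $x$ for which the minimax risk in the example is $n^{-x}$, up to logarithms.\label{tab:rates}}
\end{table}

The two-batch design also helps to reconcile two empirical recommendations. \citet{Ranjan} favor runs aligned with the field inputs and spread over the calibration parameter. \citet{Koermer} find that good runs fill the input space and concentrate near the estimated parameter. Our first batch resembles the former, although it uses only a small set of sites, and our second batch resembles the latter.

\section{Conclusion}

We determined how accurately a physical process can be predicted when the runs of an expensive, imperfect computer model are chosen sequentially. With space-filling field data, the cost of calibration is governed by $ns\log n$, and two batches give the optimal exponent. With replicated field data, the costs of exploring the input space and the parameter space add. The lower bounds cover all acquisition functions and all Bayesian and empirical Bayes predictors.

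The analysis has limits. Our procedures use the smoothness, the size of the discrepancy, and the noise scale as known quantities. They are built to attain rates, their constants are not optimized, and we have not studied their finite-sample performance. Logarithmic gaps remain in the narrow transition range of Theorem \ref{thm:seq} and in Theorem \ref{thm:joint}. It also remains open whether the GP acquisition functions used in practice attain these rates.

\newpage
\begin{appendices}

\section{Proof of Lemma \ref{lem:approx}}\label{app:approx}

\paragraph{Part (i)} On the unit cube, the gradient of any $\pi\in\cP$ is bounded by $C\|\pi\|_\infty$. Hence there is a constant integer $N_0$ such that, for any cube $Q$, we have $|\pi|\ge\frac12\sup_Q|\pi|$ on one of its $N_0^p$ congruent subcubes. Each of the three values of $x$ is at most $n^{1-c}$, so (AD) applies to the subcubes of $Q\in\cQ(x)$. This gives
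\[
\sum_{t_i\in Q}\pi(t_i)^2\ge c\,\frac nx\,\sup_Q\pi^2 .
\]
For $t\in Q$, the least squares fit is $S_xy(t)=\sum_{t_i\in Q}w_i(t)y_i$, where
\[
\sum_iw_i(t)^2=\sup_{\pi\ne0}\frac{\pi(t)^2}{\sum_{t_i\in Q}\pi(t_i)^2}\le\frac{Cx}n .
\]
This proves the variance bound. The Cauchy--Schwarz inequality and (AD) give $\sum_i|w_i(t)|\le C$. By Taylor's theorem, $\zeta$ is within $C(x^{-1/a}+n^{-\tau}x^{-1/d})$ of a member of $\cP$ on $Q$. The fit reproduces $\cP$, so the bias bound follows. Finally, the supremum of a member of $\cP$ on $Q$ is at most $C$ times its largest absolute value on the interpolation nodes. A Gaussian tail bound and a union bound over at most $Cn$ nodes give the last claim.

\paragraph{Part (ii)} The bias bound follows from (i), \eqref{eq:balance}, and \eqref{eq:order}. The fits on different cubes are independent. Hence, for $\|g\|=1$,
\[
\Var\ip{S_Dy}g\le\sum_{Q\in\cQ(D)}\frac{CD}n\Big(\int_Q|g|\Big)^2\le\frac Cn .
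\]
Sum this over an orthonormal basis of the range of $P$, which has dimension at most $Cn\eps^2$.

\paragraph{Part (iii)} Condition on $Q$ and put $\phi_{h+1}=g$. Expanding both determinants over permutations and using the independence of the points gives Andr\'eief's identity
\[
\E\big(\det[\phi_j(x_i)]\big)^2=(h+1)!\,\det\big[\E\,\phi_j(x_0)\phi_{j'}(x_0)\big]_{j,j'\le h+1}.
\]
Since $\phi_1,\dots,\phi_h$ are orthonormal, the last determinant is $|Q|^{-1}\int_Q(g-Pg)^2$. Averaging over $Q$ yields $\|Tg\|^2=\|(I-P)g\|^2$. Polarization gives the claim. In particular, $T$ and $T^*$ have norm at most one.

\paragraph{Part (iv)} Write $\hat f=I_\theta I_tf$, where $I_t$ and $I_\theta$ interpolate in $t$ and in $\theta$. Both operators are bounded in the supremum norm and reproduce polynomials. Their cubes have sides at most $\eps^{1/\alpha}$ and $\eps^{1/\gamma}$. By (A1),
\[
\|\hat f-f\|_\infty\le\|I_\theta(I_tf-f)\|_\infty+\|I_\theta f-f\|_\infty\le C\eps .
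\]
Since $T$ annihilates $\cP$ on each cube, $\|T\delta\|_\infty\le Cn^{-\tau}(n\eps^2)^{-1/d}\le C\rho_n\le C\eps$. This proves the claim for $\theta_0$. For $\theta^*$, use $\|f(\cdot,\theta^*)-f(\cdot,\theta_0)\|_\infty\le C/n$. \qed

\section{Proof of Lemma \ref{lem:tilt}}\label{app:tilt}

Put $B_0=r_n\log n$ and $R=r_n/\eps$. Then $D/n=r_n^2R^a$, and \eqref{eq:range} says that $\log n\le R^{a/6}$. Consequently,
\begin{equation}\label{eq:slack}
\frac{B_0}B\le(\log n)^{3/2}R^{-a/2}\le R^{-a/4}\le(\log n)^{-3/2}.
\end{equation}
For large $n$, we therefore have $\eps\le B_0\le B\le1$. On $E_0$, both $\|u\|_\infty$ and $\|\E Y\|_\infty$ are at most $Cr_n\sqrt{\log n}\le B_0/2$.

\paragraph{Step 1)} We compute the moments of $Z(t)$. Let $z=\E Y(t)/B$, so that $|z|\le B_0/B\le1$. The $l$th exponential in \eqref{eq:Z} has mean $e^{lz}$. By the definition of the $\kappa_l$, the entire function $\sum_l\kappa_le^{lz}-z$ has a zero of order at least $M+1$ at the origin. Hence
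\[
|\E Z(t)-\E Y(t)|\le CB|z|^{M+1}\le CB_0R^{-aM/4}\le Cr_nR^{a/6-aM/4}\le C\eps .
\]
Together with Lemma \ref{lem:approx}(ii), this gives
\begin{equation}\label{eq:mean}
\|\E Z-(\zeta-\tilde\zeta)\|_\infty\le C\eps,\qquad\E|Z(t)|\le CB .
\end{equation}

Write $\rho_n=n^{-1/2+3\eta}$, where $\eta=d(1-2\tau)/(12+6d)>0$. Fix $H\ge2$ with $\eta H\ge2q'+2$, and let $|\cdot|_H$ denote the $L^H$ norm of a random variable. The $l$th exponential in \eqref{eq:Z} has norm $\exp\{lz+(H-1)l^2v(t)/(2B^2)\}$. By Lemma \ref{lem:approx}(i), $v(t)/B^2\le C_vA^{-1}\log n$ for a constant $C_v$ that does not depend on $A$. We now fix $A=\max\{1,C_vHM^2/\eta\}$. Then $|Z(t)|_H\le CBn^\eta$.

\paragraph{Step 2)} Let $U$ be $Z$ or $|Z|$, and let $F\in L^2(\Omega)$. The variables $U_Q=\int_Q(U-\E U)F$, for $Q\in\cQ(D)$, are independent and centered. Minkowski's inequality gives
\[
|U_Q|_H\le CBn^\eta\int_Q|F|\le CBn^\eta D^{-1/2}\|F1_Q\| .
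\]
For independent centered variables and $H\ge2$, the Marcinkiewicz--Zygmund and Minkowski inequalities give $|\sum U_Q|_H\le C_H(\sum|U_Q|_H^2)^{1/2}$. Since $BD^{-1/2}\le Cn^{-1/2}$ and $\eps\ge n^{-1/2+3\eta}$, for large $n$
\begin{equation}\label{eq:conc}
|\ip{U-\E U}F|_H\le n^{-\eta}\eps\|F\| .
\end{equation}
By Markov's inequality, $|\ip{U-\E U}F|\le\eps\|F\|$ with probability at least $1-n^{-2q'-2}$.

\paragraph{Step 3)} We have
\[
\ip{W-u}g=\ip{Z-\E Z}{T^*g}+\ip{\E Z-(\zeta-\tilde\zeta)}{T^*g}.
\]
Both claims about $g$ follow from \eqref{eq:mean} and Step 2. For the claims about $G$, let $F(t)=\sum_{i=0}^h\E_\mu[G\mid x_i=t]$. Each $x_i$ is uniform on $\Omega$, so \eqref{eq:T} and Jensen's inequality give
\[
\ip{|W|}G\le C\ip{|Z|}F,\qquad\int_\Omega F=(h+1)\int G\,d\mu,\qquad\|F\|\le(h+1)\|G\| .
\]
Apply \eqref{eq:mean} and Step 2 with $U=|Z|$. \qed

\section{Proof of Lemma \ref{lem:score}}\label{app:score}

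Apply Lemma \ref{lem:tilt} to all the functions $g-u$, to $G=1$, and to all $G=(g-g')^2$. Note that $\|(g-g')^2\|\le2B\|g-g'\|$. With probability at least $1-Cn^{-2}$, we obtain $\bar W\le CB$ and, for all $g,g'\in\cG$,
\[
|\ip{W-u}{g-u}|\le C_1\eps\|g-u\|,\qquad\ip{|W|}{(g-g')^2}\le CB\big(\|g-g'\|^2+\eps^2\big).
\]
Define
\[
\cL(g)=\|g-u\|^2-2\ip{W-u}{g-u}+(2C_1^2+1)\eps^2 .
\]
The inequality $2C_1\eps x\le x^2/2+2C_1^2\eps^2$ gives \eqref{eq:L}. The function $\cL(g)$ differs from $\|g\|^2-2\ip Wg$ by a quantity that does not depend on $g$, which gives the mean. The second moment of $\score(g)-\score(g')$ is at most
\[
8B^2\|g-g'\|^2+8\bar W\ip{|W|}{(g-g')^2}\le CB^2\big(\|g-g'\|^2+\eps^2\big)\le CB^2\big(\cL(g)+\cL(g')\big).
\]
Finally, $|\score(g)|\le B^2+2\bar WB\le CB^2$. \qed

\section{Proof of Lemma \ref{lem:fit}}\label{app:fit}

\paragraph{Step 1)} We show that $\E\mu(\mathcal S^c)\le J/(m+1)$. Add one more independent probe to the $m$ probes that define $\mathcal S$, and suppose that it falls outside $\mathcal S$. Then either its vector enlarges the span, or it has a coefficient larger than one in absolute value. In the second case, exchanging it for the corresponding basis vector strictly increases the volume. In both cases, the new probe belongs to every basis of largest volume chosen from the $m+1$ vectors. At most $J$ probes can have this property. The claim follows by exchangeability.

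Let $\lambda=(\lambda_{kj}(\theta_0))_{j\le J}$. By \eqref{eq:emul} and Lemma \ref{lem:approx}(iv), $\|\lambda^TX-u\|_\infty\le C\eps$, and so $\|\lambda^TX\|_\infty\le B_0$. Let $c^*$ list the values of $\lambda^TX$ at the probes of the chosen basis. Then $|c^*|^2\le JB_0^2$, and $g^*=c^{*T}\psi$ equals $\lambda^TX1_{\mathcal S}$. Since $B^2/m\le\eps^2$,
\begin{equation}\label{eq:gstar}
\E\|g^*-u\|^2\le C\eps^2+B_0^2\,\E\mu(\mathcal S^c)\le C\eps^2 .
\end{equation}

\paragraph{Step 2)} Condition on the probes that define $\psi$. Put $\Gamma=\int\psi\psi^Td\mu+\iota I$ and $\chi=\Gamma^{-1/2}\psi$. Then $|\chi(\omega)|^2\le J/\iota$ for every $\omega$, and each coordinate satisfies $\|\chi_j\|\le1$. Each entry of $\Gamma^{-1/2}(\hat\Gamma-\Gamma)\Gamma^{-1/2}$ is thus an average of $m$ independent centered variables whose absolute values and variances are at most $C/\iota$. By Bernstein's inequality, it exceeds $1/(2J)$ in absolute value with probability at most $2e^{-cm\iota}=2e^{-c\log^2n}$. Together with Lemma \ref{lem:tilt} for $G=1$, this shows that
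\[
E_1=\{\hat\Gamma\succeq\Gamma/2\}\cap\{\bar W\le CB\}
\]
has probability at least $1-Cn^{-2}$.

\paragraph{Step 3)} On $E_1$,
\[
\|\hat c^T\psi-g^*\|\le|\Gamma^{1/2}(\hat c-c^*)|\le2\,|\Gamma^{-1/2}\hat\Gamma(\hat c-c^*)| .
\]
By \eqref{eq:fit}, the $j$th coordinate of the last vector is the sum of five terms:
\begin{align*}
&\Big(\frac{\bar W}m\sum_i\sgn(W(\omega_i'))\chi_j(\omega_i')-\ip W{\chi_j}\Big)+\ip{W-u}{\chi_j}+\ip{u-g^*}{\chi_j}\\
&\qquad+\Big(\ip{g^*}{\chi_j}-\frac1m\sum_ig^*(\omega_i)\chi_j(\omega_i)\Big)-\iota\,(\Gamma^{-1/2}c^*)_j .
\end{align*}
We bound their second moments on $E_1$. Given $W$, the first term is centered with variance at most $\bar W\ip{|W|}{\chi_j^2}/m$. Since $\chi_j$ is independent of $W$, Lemma \ref{lem:tilt} bounds its second moment on $\{\bar W\le CB\}$ by $CB^2/m$. The same lemma bounds the second moment of the second term by $C\eps^2$. The square of the third term is at most $\|u-g^*\|^2$. The fourth term has second moment at most $B_0^2/m$. The square of the fifth is at most $\iota|c^*|^2\le JB_0^2(\log n)^2/m\le JB^2/m$, by \eqref{eq:slack}.

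With \eqref{eq:gstar}, these bounds give $\E[\|\hat c^T\psi-u\|^21_{E_1}]\le C\eps^2$. Truncation at $B$ does not increase the error, because $|u|\le B$. Outside $E_1$, the squared error of $g_k$ is at most $4B^2\le4$, which contributes at most $Cn^{-2}\le C\eps^2$. \qed

\section{Proof of the upper bounds in Theorems \ref{thm:seq} and \ref{thm:batch}}\label{app:upper}

\paragraph{Step 1)} By Lemma \ref{lem:approx}(i) and \eqref{eq:balance}, the predictor $S_xy$ with $x=n\max(r_n,\rho_n)^2$ has risk at most $C(r_n+\rho_n)$. It uses no runs. This proves the first upper bound of Theorem \ref{thm:seq}, and it proves the remaining upper bounds when $\rho_n\ge r_n$. We may therefore assume that $\rho_n<r_n$, in which case $\rho_n/r_n$ is a negative power of $n$.

Let $\eps$ satisfy \eqref{eq:range}. By Lemma \ref{lem:approx}(iii), $\zeta=\tilde\zeta+P(\zeta-\tilde\zeta)+T^*u$. Since $|\zeta|\le2L$, the predictor \eqref{eq:pred} satisfies
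\[
\|\hat\zeta-\zeta\|\le\|P(S_Dy^{(2)}-\zeta)\|+\|\hat g-u\| .
\]
Its loss is bounded, so events of probability $Cn^{-2}$ can be ignored. By Lemma \ref{lem:approx}(ii), the risk is at most $C\eps$ once we show that $\|\hat g-u\|^2$ has mean at most $C\eps^2$ outside such events.

\paragraph{Step 2)} Consider Algorithm \ref{alg:main}. Condition on $y^{(1)}\in E_0$ and on the local fits, all of which are independent of $y^{(3)}$. There are at most $CK\le Cn^{q'}$ candidates. Condition further on a value of $y^{(3)}$ for which the conclusion of Lemma \ref{lem:score} holds.

Take a match in round $r$ between candidates whose values of $\cL$ are $\ell$ and $\ell+\Delta$, with $\Delta>0$. Since $B^2/m\le\eps^2\le\ell$, the difference of their average scores has variance at most $x_r\ell(2\ell+\Delta)$, where $x_r=C(2/3)^r$. Chebyshev's inequality gives
\[
\Delta\cdot\Pr(\text{the worse candidate wins})\le\min\Big\{\Delta,\;x_r\ell+\frac{2x_r\ell^2}\Delta\Big\}\le\big(x_r+\sqrt{2x_r}\big)\ell .
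\]
The expected value of $\cL$ at the winner is thus at most $(1+x_r+\sqrt{2x_r})\ell$. This also holds when $\Delta=0$. Follow the path from the best candidate to the final. The winner of each match on this path plays in the next one, so by induction
\[
\E\,\cL(\hat g)\le\prod_{r\ge1}\big(1+x_r+\sqrt{2x_r}\big)\min_k\cL(g_k)\le C\Big(\min_k\|g_k-u\|^2+\eps^2\Big).
\]
Average over the local fits and use Lemma \ref{lem:fit} and \eqref{eq:L}. The risk is at most $C\eps$.

\paragraph{Step 3)} The local fits use at most $CKm$ runs. The tournament uses at most $\sum_rCK2^{-r}(3/2)^rm\le CKm$ runs, and the last step uses at most $CD$. Since $\eps\le B$, we have $m\le2B^2/\eps^2$. The total is therefore always at most
\[
C\Big(\eps^{-a}+\frac{\eps^{-(2+a+b)}}{n\log n}\Big).
\]
This is at most $s$ for $\eps=\max\{\rho_n,C'e_{n,s}\}$ with a large constant $C'$. If $e_{n,s}\le r_n(\log n)^{-7/a}$, this $\eps$ satisfies \eqref{eq:range} for large $n$. The upper bounds of Theorem \ref{thm:seq} are proved.

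\paragraph{Step 4)} For the two-batch version, apply Lemma \ref{lem:score} to $\cG=\{g_\theta:\theta\in\Theta_n\}$. Lemma \ref{lem:approx}(iv) gives $\cL(g_{\theta^*})\le C\eps^2$. The scores are averaged over at least $(B^2/\eps^2)\log n$ pairs. By Bernstein's inequality and a union bound, with probability at least $1-Cn^{-2}$, every average of $\score(g_\theta)-\score(g_{\theta^*})$ is within
\[
C\eps\sqrt{\cL(g_\theta)+\cL(g_{\theta^*})}+C\eps^2
\]
of its mean. At $\hat\theta$ this average is nonpositive. Hence $\cL(g_{\hat\theta})\le C\eps^2+C\eps\sqrt{\cL(g_{\hat\theta})}$, and so $\cL(g_{\hat\theta})\le C\eps^2$. The number of runs is at most $C(D+Km\log n)\le C(\eps^{-a}+\eps^{-(2+a+b)}/n)$. Taking $\eps=\max\{\rho_n,C'e'_{n,s}\}$ proves Theorem \ref{thm:batch}(ii). \qed

\section{Proof of the lower bounds in Theorems \ref{thm:seq}--\ref{thm:joint}}\label{app:lower}

Let $0<\eps\le r_n$. In this appendix, $D=\lceil\eps^{-1/\alpha}\rceil^p$ and $K=\lceil\eps^{-1/\gamma}\rceil^q$. Partition $\Omega$ and $\Theta$ into $D$ and $K$ congruent cubes. Let $\varphi_j$ and $\psi_k$ be rescaled copies of fixed smooth bumps that take values in $[0,1]$, are supported inside these cubes, and equal one at their centers. For a sign matrix $V\in\{-1,1\}^{D\times K}$, put
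\[
f_V(t,\theta)=c_0\eps\sum_{j,k}V_{jk}\varphi_j(t)\psi_k(\theta).
\]
The bumps have disjoint supports, and the cubes have sides at least $\eps^{1/\alpha}/2$ and $\eps^{1/\gamma}/2$. Hence (A1) holds for a small constant $c_0$, which we also take to be at most $\sigma/4$.

Let $V$ be uniform, let $k^*$ be an independent uniform column index, let $\theta_0$ be the center of the cube $k^*$, and let $\delta=0$. Then $\zeta=c_0\eps\sum_jV_{jk^*}\varphi_j$. The output of a run is determined by one entry of $V$. We reveal that entry and say that it has been \emph{inspected}. Let $N_k$ be the number of distinct inspected entries in column $k$, so that $N_k\le D$ and $\sum_kN_k\le s$.

\paragraph{Step 1)} We use Assouad's method \citep{Tsybakov} to show that, for any procedure,
\begin{equation}\label{eq:assouad}
\E N_{k^*}\le D/2\quad\Longrightarrow\quad\E\|\hat\zeta-\zeta\|^2\ge c\eps^2,
\end{equation}
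where the expectations include the prior. Let $\hat V_j\in\{-1,1\}$ be the sign of $\ip{\hat\zeta}{\varphi_j}$. If $\hat V_j\ne V_{jk^*}$, the $j$th cube contributes at least $c_0^2\eps^2\|\varphi_j\|^2=c\eps^2/D$ to the squared loss.

Let $P_{V,k}$ be the law of the whole record of the procedure given $V$ and $k^*=k$. Let $V'$ be $V$ with the entry $(j,k)$ reversed. Let $P'$ be the law when the field data are generated from $V$ but the runs are answered from $V'$. The records under $P_{V,k}$ and $P'$ can be coupled to agree until $(j,k)$ is inspected. Hence
\[
\mathrm{TV}(P_{V,k},P')\le P_{V,k}\big((j,k)\text{ is inspected}\big).
\]
Let $n_j$ be the number of field observations in the $j$th cube. The chain rule gives $\mathrm{KL}(P_{V',k}\,\|\,P')\le2c_0^2\eps^2\sigma^{-2}\E_{V',k}\,n_j$. The two error probabilities of $\hat V_j$ under $P_{V,k}$ and $P_{V',k}$ sum to at least $1-\mathrm{TV}(P_{V,k},P_{V',k})$. Apply Pinsker's inequality, average over $V$, $k$, and $j$, and use Jensen's inequality with $\sum_jn_j\le n$. This gives
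\[
\frac1D\sum_j\Pr(\hat V_j\ne V_{jk^*})\ge\frac12\Big(1-\frac{\E N_{k^*}}D-\frac{c_0\eps}\sigma\sqrt{\frac nD}\Big).
\]
Since $\eps\le r_n$, we have $n\eps^2\le D$. The right side is at least $1/8$ when $\E N_{k^*}\le D/2$, which proves \eqref{eq:assouad}.

The same argument applies with $f=0$ and $\delta=c_0\rho_n\sum_jV_j\varphi_j$, where the bumps are placed on $\cQ(n\rho_n^2)$. Condition (A2) holds by \eqref{eq:balance}, and the runs reveal no signs. Every procedure therefore has risk at least $c\rho_n$.

\paragraph{Step 2)} Let $\mathbb P_k$ be the law of the record given $k^*=k$, averaged over $V$. Let $\mathbb Q$ be its law when the field data are generated from one uniform sign vector and the runs are answered from an independent uniform matrix. The law $\mathbb Q$ does not depend on $k$. Replacing column $k$ of the matrix by the sign vector of the field data turns $\mathbb Q$ into $\mathbb P_k$. The two records can thus be coupled to agree until an entry of column $k$ is revealed. We obtain three bounds.
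\begin{itemize}
\item[(a)] Always $N_{k^*}\le s$. So \eqref{eq:assouad} applies with $\eps=\min\{r_n,(2s)^{-1/a}\}$.
\item[(b)] The coupling gives $\mathbb P_k(N_k>0)=\mathbb Q(N_k>0)$, and these probabilities sum to at most $s$. Hence $\E N_{k^*}\le Ds/K$, and \eqref{eq:assouad} applies with $\eps=\min\{r_n,(2s)^{-1/b}\}$.
\item[(c)] If all the runs are chosen before any output is seen, then $N_k$ has the same law under $\mathbb P_k$ and $\mathbb Q$. Hence $\E N_{k^*}\le s/K$, and \eqref{eq:assouad} applies with $\eps=\min\{r_n,(2s)^{-1/(a+b)}\}$.
\end{itemize}
Together with the bound $c\rho_n$, (a) and (b) prove the lower bound of Theorem \ref{thm:joint}, and (c) proves Theorem \ref{thm:batch}(i).

\paragraph{Step 3)} It remains to obtain the product term under (AD). Let
\[
\eps=\min\big\{r_n,\;c_1(ns\log n)^{-1/(2+a+b)}\big\}
\]
for a small constant $c_1$. We may assume that $\eps\ge\rho_n$, since otherwise the bound $c\rho_n$ suffices. Then $D\le n^{1-c}$, so every cube contains at most $Cn/D$ field inputs.

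The field data $y$ have the same law under $\mathbb P_k$ and $\mathbb Q$. Given $y$, the entries of the matrix are independent under both laws. They are fair signs, except that under $\mathbb P_k$ the entry $(j,k)$ has mean $\tanh z_j$, where
\[
z_j=c_0\eps\sigma^{-2}\sum_i\varphi_j(t_i)y_i .
\]
The Kullback--Leibler divergence of a fair sign from a sign with mean $\tanh z$ is $\log\cosh z\le z^2/2$. Apply the chain rule to the successive runs, conditionally on $y$ and on the randomization of the procedure. Only the first inspection of an entry of column $k$ contributes, so
\[
\mathrm{KL}(\mathbb Q\,\|\,\mathbb P_k)\le\tfrac12\E_{\mathbb Q}\big[N_k\max_jz_j^2\big],\qquad
\frac1K\sum_k\mathrm{KL}(\mathbb Q\,\|\,\mathbb P_k)\le\frac s{2K}\,\E\max_jz_j^2 .
\]
Given the signs, $z_j$ is normal with mean $\pm v_j$ and variance $v_j=c_0^2\eps^2\sigma^{-2}\sum_i\varphi_j(t_i)^2$. We have $v_j\le Cn\eps^2/D\le C$. The Gaussian maximal inequality gives $\E\max_jz_j^2\le Cn\eps^2(\log n)/D$.

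Since $0\le N_k\le D$, we have $\E_{\mathbb P_k}N_k\le\E_{\mathbb Q}N_k+D\,\mathrm{TV}(\mathbb P_k,\mathbb Q)$. The inequalities of Pinsker and Jensen now yield
\[
\frac{\E N_{k^*}}D\le\frac s{KD}+C\sqrt{\frac{sn\eps^2\log n}{KD}}\le x+C\sqrt x,\qquad x=ns(\log n)\,\eps^{2+a+b}\le c_1^{2+a+b},
\]
where we used $KD\ge\eps^{-a-b}$ and $n\eps^2\log n\ge1$. For a small $c_1$, the right side is at most $1/2$, and \eqref{eq:assouad} applies. Combining this with (a), (b), and the bound $c\rho_n$ proves the lower bound of Theorem \ref{thm:seq}. \qed

\section{Proof of the upper bound in Theorem \ref{thm:joint}}\label{app:joint}

Let $\eps=\max\{\rho_n,C'(s/\log^2n)^{-1/\max(a,b)}\}$ for a large constant $C'$. Place $\lfloor(n/2)^{1/p}\rfloor^p$ field observations $y$ on a regular grid. This grid satisfies (AD) with a constant depending only on $p$. If $\eps>r_n$, the predictor in Step 1 of Appendix \ref{app:upper} proves the bound. We therefore assume that $\eps\le r_n$.

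No pilot is used here. Put $u=T\zeta$ and $g_\theta=T\hat f(\cdot,\theta)$ for $\theta\in\Theta_n$. By Lemma \ref{lem:approx}(iv) and boundedness, there are constants $C_0$ and $C_1$ with $\|g_{\theta^*}-u\|_\infty\le C_0\eps$ and $\|g_\theta-u\|_\infty\le C_1$ for all $\theta$.

\paragraph{Step 1)} We construct the replicated part of the design. Let $\eps_l=2^lC_0\eps$ for $l=0,\dots,l_*$, where $l_*\le C\log n$ is the first level with $3\eps_l\ge C_1$. At level $l$, draw $m_l=\lceil4^l\log^3n\rceil$ independent probes from $\mu$. Make $\lceil\eps_l^{-2}\log^2n\rceil$ field observations at each point of each probe. This takes at most $C\eps^{-2}\log^6n$ observations in total, which is $o(n)$ because $\eps\ge\rho_n$.

Substitute the averages of the replicates into \eqref{eq:T} to obtain $\hat u(\omega)$ at each probe. At level $l$, the error $\hat u(\omega)-u(\omega)$ is centered normal with variance at most $C\eps_l^2/\log^2n$. With probability at least $1-n^{-2}$, it is at most $\eps_l$ in absolute value at every probe of every level. We work on this event. Say that a function $g$ \emph{fails} at a probe $\omega$ of level $l$ if $|g(\omega)-\hat u(\omega)|>2\eps_l$. Then $g_{\theta^*}$ fails nowhere.

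\paragraph{Step 2)} We describe the runs. Start with all of $\Theta_n$ as survivors, and let $M_0$ be the first odd integer above $32\log n$. In each round, draw $M_0$ survivors independently and uniformly, compute their functions $g_\theta$, and let $g$ be their pointwise median. If $g$ fails nowhere, stop and set $\hat g=g$. Otherwise, choose a probe $\omega$ at which $g$ fails, compute $g_\theta(\omega)$ for all $\theta$, and delete the survivors that fail there. A round costs at most $C(M_0D+K)$ runs.

If the median fails at a probe, then more than half of the sampled functions fail there. Suppose that fewer than a quarter of the survivors fail at that probe. By Hoeffding's inequality, the median then fails there with probability at most $e^{-M_0/8}\le n^{-4}$. There are at most $n$ probes. Hence, with probability at least $1-Cn^{-2}$, each of the first $C\log n$ rounds either stops or deletes at least a quarter of the survivors. The point $\theta^*$ is never deleted, so the search stops within
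\[
\big\lceil\log|\Theta_n|/\log(4/3)\big\rceil+1\le C\log n
\]
rounds. If it has not stopped by then, or if no survivor is left, we end it and set $\hat g=0$. The number of runs is thus always at most $C(D\log^2n+K\log n)$, which is at most $s$ for a large $C'$.

\paragraph{Step 3)} We show that a median that fails nowhere is accurate. Let $\cG$ be the set of all medians of $M_0$ functions $g_\theta$. It does not depend on the probes, and $\log|\cG|\le C\log^2n$. For $g\in\cG$, a set $\{|g-u|>3\eps_l\}$ of measure larger than $C_2(\log n)^2/m_l$ misses all the probes of level $l$ with probability at most $\exp(-C_2\log^2n)$. If it contains such a probe, then $g$ fails there. Take $C_2$ large and apply a union bound over $g$ and $l$. With probability at least $1-n^{-2}$, every $g\in\cG$ that fails nowhere satisfies
\[
\mu\big(|g-u|>3\eps_l\big)\le\frac{C_2\,4^{-l}}{\log n},\qquad l=0,\dots,l_* .
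\]
Also $|g-u|\le C_1\le3\eps_{l_*}$ everywhere. Therefore
\[
\|\hat g-u\|^2\le9\eps_0^2+\sum_{l<l_*}(6\eps_l)^2\,\frac{C_2\,4^{-l}}{\log n}\le C\eps^2 .
\]

Finally, let $\hat\zeta=[PS_Dy+T^*\hat g]_{2L}$. Since $\zeta=P\zeta+T^*u$, we have $\|\hat\zeta-\zeta\|\le\|P(S_Dy-\zeta)\|+\|\hat g-u\|$. The loss is bounded, and the exceptional events have probability at most $Cn^{-2}$. Lemma \ref{lem:approx}(ii) now gives $\E\|\hat\zeta-\zeta\|^2\le C\eps^2$. \qed

\end{appendices}
\end{document}
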